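# On uniformly nondegenerate multi-row Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambelli showed that, for rational data, every minimal inequality for the continuous relaxation of $q$ tableau rows at a fractional vertex $f$ comes from a maximal lattice-free convex set with $f$ in its interior. In this note we show that all these sets can be chosen to contain one explicit polytope $P$ around $f$, which does not depend on the inequality. If the rays of the tableau span $\mathbb R^q$, and no hyperplane through $f$ spanned by rays contains an integral point, then $P$ is the largest set with this property. We prove analogous results for tableaux with integer nonbasic variables and for rational mixed-integer programs from which no constraint has been dropped.

Cuts derived from several rows of a simplex tableau are usually computed from a lattice-free convex set around the current vertex, and their coefficients can be very large when the vertex is close to the boundary of the set. Cornuéjols and Margot [9] for two rows, and Zambelli [20] for any number of rows, proved that the vertex never has to lie on the boundary. We study how far from the boundary it can be kept.

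We work with the model of Andersen et al. [1] and Borozan and Cornuéjols [5],

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^q,\qquad s\in\mathbb R^k_+, \tag{1}$$

where $f\in\mathbb Q^q\setminus\mathbb Z^q$ and the *rays* $r^1,\dots,r^k\in\mathbb Q^q$ are the columns of a matrix $R$. We write $R_f(r^1,\dots,r^k)$ for the convex hull of the vectors $s$ that occur in solutions of (1). When nonempty, this set is a polyhedron with recession cone $\mathbb R^k_+$, described by $s\ge0$ and finitely many facet-defining inequalities $\alpha^\top s\ge1$ with $\alpha\in\mathbb Q^k_+$. A valid inequality of this form is *minimal* if no other valid inequality $\beta^\top s\ge 1$ has $0\le\beta\le\alpha$.

A function $\psi:\mathbb Q^q\to\mathbb R\cup\{+\infty\}$ is *valid* if $\sum_r\psi(r)s_r\ge1$ for every finitely supported $s\ge0$ with $f+\sum_r rs_r\in\mathbb Z^q$. It is *minimal* if no other valid function lies below it, and *nondegenerate* if it is finite. By [5], a nondegenerate minimal valid function extends to a nonnegative sublinear function on $\mathbb R^q$, and

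$$B_\psi=\{x\in\mathbb R^q\mid\psi(x-f)\le1\}$$

is a maximal lattice-free convex set with $f$ in its interior. Here *lattice-free* means that the interior contains no integral point.

Zambelli's theorem states that for each minimal inequality $\alpha^\top s\ge 1$ there is a nondegenerate minimal valid function with $\psi(r^j)=\alpha_j$ for all $j$. The neighborhood of $f$ given by his construction depends on $\alpha$. Later work extended the theorem to other models. Conforti, Cornuéjols and Zambelli [7] showed that the nontrivial facets of the corner polyhedron are intersection cuts. Conforti et al. [6] replaced $\mathbb Z^q-f$ by an arbitrary closed set $S\not\ni0$ and found that finite functions need not give all cuts. Cornuéjols, Wolsey and Yıldız [10] proved that they do when the cone of the rays contains $S$, and Kılınç-Karzan and Yang [16] gave further conditions. Basu, Conforti, Di Summa and Paat [4, Theorem 5.4] proved that Lipschitz minimal functions suffice for rational pure integer corner polyhedra. These are existence theorems. To our knowledge, the largest neighborhood of $f$ that can be guaranteed, and with it the best Lipschitz bound, has not been determined before.

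To define our neighborhood, put $m=k$ if the rays span $\mathbb R^q$. Otherwise append unit vectors $r^{k+1},\dots,r^m$ so that $r^1,\dots,r^m$ span $\mathbb R^q$; the model (1) is left unchanged. Let $\mathcal A$ be the set of primitive vectors $a\in\mathbb Z^q$ such that the hyperplane $a^\perp$ is spanned by some of $r^1,\dots,r^m$. (For $q=1$ this gives $\mathcal A=\{\pm1\}$.) The set $\mathcal A$ is finite, is symmetric about the origin, and spans $\mathbb R^q$. Define

$$P=\{x\in\mathbb R^q\mid a^\top x\le\lfloor a^\top f\rfloor+1\ \text{ for all }a\in\mathcal A\},\qquad 
\gamma(r)=\max_{a\in\mathcal A}\frac{a^\top r}{\lfloor a^\top f\rfloor+1-a^\top f}.$$

Then $P=\{x\mid\gamma(x-f)\le1\}$ is a polytope with $f$ in its interior. For example, if $f=(\frac23,\frac13)$ and the rays are $(1,0)$, $(0,1)$, $(-1,-1)$, then $P$ is the triangle with vertices $(0,0)$, $(1,0)$, $(1,1)$.

Our main result says that $P$ serves for all inequalities.

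**Theorem 1** *Let $\alpha^\top s\ge1$, with $\alpha\in\mathbb Q^k_+$, be valid for $R_f(r^1,\dots,r^k)$. There is a nondegenerate minimal valid function $\psi$ such that*

*(i) $\psi(r^j)\le\alpha_j$ for $j=1,\dots,k$, with equality throughout if the inequality is minimal;*

*(ii) $P\subseteq B_\psi$, that is, $\psi\le\gamma$;*

*(iii) $B_\psi$ is a rational polyhedron which, for fixed $q$, can be computed from $f$, $R$ and $\alpha$ in polynomial time.*

Part (i) alone is Zambelli's theorem, and the main improvement is (ii). Theorem 4 shows that no point can be added to $P$ when the rays span $\mathbb R^q$ and $a^\top f\notin\mathbb Z$ for all $a\in\mathcal A$. Corollary 5 gives a Euclidean bound that is asymptotically sharp in the worst case. Theorem 6 treats integer nonbasic variables, and Theorem 7 treats general rational polyhedra. We do not consider the arbitrary closed sets of [6, 10, 16].

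The proofs use conformal decompositions. A nonzero vector of a linear subspace $L\subseteq\mathbb R^m$ is *elementary* if its support is inclusionwise minimal among the nonzero vectors of $L$. Every nonzero $u\in L$ is a sum of elementary vectors $w^i$ such that $w^i_ju_j>0$ whenever $w^i_j\ne0$ (Rockafellar [18]). Discarding some terms of such a sum is a device familiar from the proximity theorem of Cook et al. [8]. We apply it to a dual solution.

**Lemma 2** *Let $L\subseteq\mathbb R^m$ be a linear subspace, $d\in\mathbb R^m$ and $\alpha\in(\mathbb R_+\cup\{+\infty\})^m$. Suppose that $\alpha^\top\sigma\ge1$ for all $\sigma\ge0$ in $d+L^\perp$, where $\infty\cdot0=0$. Then there are elementary vectors $u^1,\dots,u^h$ of $L$ and positive numbers $\lambda_1,\dots,\lambda_h$ with sum $1$ such that*

$$d^\top u^i=1\ \text{ and }\ \lambda_iu^i\le\alpha\quad(i=1,\dots,h),\qquad \sum_{i=1}^h\lambda_iu^i\le\alpha .$$

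*Proof.* Consider the linear program of minimizing $\alpha^\top\sigma$ over the vectors $\sigma\ge0$ in $d+L^\perp$ that vanish wherever $\alpha$ is infinite. Its dual is $\max\{d^\top u\mid u\in L,\ u\le\alpha\}$, for which $u=0$ is feasible. The primal is infeasible or has value at least $1$. In both cases there is $u\in L$ with $u\le\alpha$ and $d^\top u\ge1$.

Write $u=\sum_iw^i$ as a conformal sum of elementary vectors. The $j$th coordinate of any partial sum lies between $0$ and $u_j$. Since $\alpha\ge0$, every partial sum is therefore at most $\alpha$. Let $w^1,\dots,w^h$ be the terms with $d^\top w^i>0$, and let $\theta=\sum_{i\le h}d^\top w^i$, so that $\theta\ge d^\top u\ge1$. Put $u^i=w^i/d^\top w^i$ and $\lambda_i=d^\top w^i/\theta$. Then $\lambda_iu^i=w^i/\theta$. These vectors and their sum are at most $\alpha/\theta\le\alpha$. $\square$

**Lemma 3** *Let $v\in\mathbb R^q$ and $\alpha\in\mathbb R^k_+$ be such that $\alpha^\top s\ge1$ whenever $s\ge0$ and $Rs=v$. Then there is a vector*

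$$c\in\operatorname{conv}\Big\{\frac{a}{a^\top v}\ \Big|\ a\in\mathcal A,\ a^\top v>0\Big\}$$

*with $c^\top r^j\le\alpha_j$ for $j=1,\dots,k$. In particular $c^\top v=1$.*

*Proof.* Let $\bar R$ be the matrix with columns $r^1,\dots,r^m$, and let $L=\{\bar R^\top c\mid c\in\mathbb R^q\}$, so that $L^\perp=\ker\bar R$. Choose $d$ with $\bar Rd=v$, and set $\alpha_j=+\infty$ for $j>k$. Lemma 2 gives multipliers $\lambda_i$ and elementary vectors $u^i=\bar R^\top c^i$ with $v^\top c^i=d^\top u^i=1$.

The columns of $\bar R$ orthogonal to $c^i$ span a hyperplane. Otherwise some $c'\ne0$ would be orthogonal to them and to one more column. As $\bar R$ has rank $q$, the vector $\bar R^\top c'$ would then be nonzero with smaller support than $u^i$. Hence $c^i=a/a^\top v$ for some $a\in\mathcal A$ with $a^\top v>0$, and $c=\sum_i\lambda_ic^i$ is as required. $\square$

*Proof of Theorem 1.* Consider the full-dimensional rational polyhedron

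$$B_0=\operatorname{conv}\big(P\cup\{f+r^j/\alpha_j\mid\alpha_j>0\}\big)+\operatorname{cone}\{r^j\mid\alpha_j=0\}.$$

We first show that $B_0$ is lattice-free. Given $z\in\mathbb Z^q$, apply Lemma 3 to $v=z-f$ and let $c$ be the resulting vector. If $a\in\mathcal A$ and $a^\top v>0$, then $a^\top z$ is an integer larger than $a^\top f$. Thus $a^\top x\le\lfloor a^\top f\rfloor+1\le a^\top z$ for all $x\in P$, that is, $a^\top(x-f)/a^\top v\le1$. Taking a convex combination, $c^\top(x-f)\le1$ holds on $P$. Since $c^\top r^j\le\alpha_j$ for all $j$, it holds on $B_0$. The point $z$ satisfies this inequality with equality, so $z$ is not in the interior of $B_0$.

Next we enlarge $B_0$ by the standard method of pushing facets outward (compare [3]). Write $B_0=\{x\mid (c^i)^\top x\le b_i,\ i=1,\dots,n\}$ with integral $c^i\neq0$ and integral $b_i$. For $i=1,\dots,n$ in turn, let $Z_i$ be the set of integral points that strictly satisfy all current inequalities other than the $i$th. The current polyhedron is lattice-free, so $(c^i)^\top z\ge b_i$ on $Z_i$. If $Z_i=\emptyset$, delete the $i$th inequality. Otherwise choose $z^i\in Z_i$ minimizing $(c^i)^\top z$, and replace $b_i$ by $(c^i)^\top z^i$.

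Each step relaxes the system and keeps it lattice-free. We end with a lattice-free polyhedron $B\supseteq B_0$ in which, for each remaining index $i$, the point $z^i$ satisfies the $i$th inequality with equality and the others strictly. Since $f$ is in the interior of $B$, we can define

$$\psi(r)=\max_i\frac{(c^i)^\top r}{b_i-(c^i)^\top f},$$

where $i$ ranges over the remaining indices. This function is finite and sublinear, $B_\psi=B$, and $\psi(z-f)\ge1$ for all $z\in\mathbb Z^q$. Hence it is valid.

To see that $\psi$ is minimal, let $\psi'\le\psi$ be valid and let $r\in\mathbb Q^q$. Let $i$ attain the maximum in $\psi(r)$, and put $v=z^i-f$. The maximum in $\psi(v)=1$ is attained only by $i$, so $\psi(v-\varepsilon r)=1-\varepsilon\psi(r)$ for small rational $\varepsilon>0$. As $f+\varepsilon r+(v-\varepsilon r)$ is integral,

$$1\le\varepsilon\psi'(r)+\psi'(v-\varepsilon r)\le\varepsilon\psi'(r)+1-\varepsilon\psi(r).$$

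Therefore $\psi'(r)=\psi(r)$.

The inclusion $B_0\subseteq B_\psi$ gives (ii) and $\psi(r^j)\le\alpha_j$. The inequality $\sum_j\psi(r^j)s_j\ge1$ is valid and has nonnegative coefficients, so it coincides with $\alpha^\top s\ge1$ if the latter is minimal. This proves (i).

For (iii), fix $q$. Since $|\mathcal A|\le2\binom m{q-1}$, enumeration gives $\mathcal A$, the vertices of $P$ and the facets of $B_0$ in polynomial time. Each of the $n$ steps is an integer program in $q$ variables, which Lenstra's algorithm [17] solves in time polynomial in its size. It remains to bound these sizes. By [19, Theorem 17.1], an integer program in $q$ variables with integral constraints and finite optimum has an optimal solution whose entries are at most $q+1$ times the largest subdeterminant of the augmented constraint matrix, in absolute value. Such a subdeterminant involves the right-hand side in at most one column. So each step multiplies $1+\max_i|b_i|$ by at most a factor that depends only on $c^1,\dots,c^n$ and has polynomial encoding length. All right-hand sides therefore keep polynomial encoding length. $\square$

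We now turn to the optimality of $P$. For $u\in\mathbb R^q$, let $C(u)$ be the set of all $s\in\mathbb R^k_+$ that satisfy $\sum_j\psi(r^j)s_j\ge1$ for every nondegenerate minimal valid function $\psi$ with $u\in B_\psi$.

**Theorem 4** *Assume that $r^1,\dots,r^k$ span $\mathbb R^q$, and let $u\in\mathbb R^q$.*

*(i) Suppose that $a^\top u>\lfloor a^\top f\rfloor+1$ for some $a\in\mathcal A$ with $a^\top f\notin\mathbb Z$. Then there are a facet-defining inequality $\alpha^\top s\ge1$ of $R_f(r^1,\dots,r^k)$ and a point $\bar s\in C(u)$ with $\alpha^\top\bar s=0$.*

*(ii) If $a^\top f\notin\mathbb Z$ for all $a\in\mathcal A$, then $C(u)=R_f(r^1,\dots,r^k)$ if and only if $u\in P$.*

*Proof.* The cone of the rays is full-dimensional, so $R_f(r^1,\dots,r^k)\ne\emptyset$.

For (i), let $J=\{j\mid a^\top r^j=0\}$. Choose $\lambda\in(0,1)$ such that $f+\lambda(u-f)$ lies on the hyperplane $a^\top x=\lfloor a^\top f\rfloor+1$. Since $a$ is primitive, this hyperplane contains an integral point $z$. The rays indexed by $J$ span $a^\perp$, so

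$$z=f+\lambda(u-f)+\sum_{j\in J}t_jr^j \tag{2}$$

for some real numbers $t_j$. Adding to $z$ large positive multiples of these rays that are integral vectors, we may assume that all $t_j\ge0$. Put $\bar s_j=t_j/(1-\lambda)$ for $j\in J$ and $\bar s_j=0$ otherwise. If $\psi$ is a nondegenerate minimal valid function with $u\in B_\psi$, then sublinearity gives

$$1\le\psi(z-f)\le\lambda+\sum_{j\in J}t_j\psi(r^j).$$

Thus $\bar s\in C(u)$.

No solution of (1) has $s$ supported on $J$, because it would satisfy $a^\top x=a^\top f\notin\mathbb Z$. Hence no point of $R_f(r^1,\dots,r^k)$ is supported on $J$, and no positive multiple of $\bar s$ belongs to this polyhedron. One of its finitely many facet-defining inequalities $\alpha^\top s\ge1$ must then have $\alpha^\top\bar s=0$.

Part (ii) follows from (i) when $u\notin P$, and from Theorem 1 when $u\in P$. $\square$

Under the hypotheses of (ii), requiring the lattice-free sets to contain $P$ loses no cut. If they must contain even one point outside $P$, their cuts do not approximate $R_f(r^1,\dots,r^k)$ within any finite factor, in the sense of [2].

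For given rays, the condition on $f$ in (ii) excludes only finitely many hyperplanes modulo $\mathbb Z^q$, but it cannot be omitted. If $f=(\frac12,0)$ and the rays are the two unit vectors, the only minimal inequality is $2s_1\ge1$. It comes from the strip $[0,1]\times\mathbb R$, whereas $P=[0,1]\times[-1,1]$.

**Corollary 5** *Let $D$ be a positive integer with $Df\in\mathbb Z^q$, and let the rays be integral vectors of Euclidean norm at most $\rho$, where $\rho\ge1$. Then the set $B_\psi$ of Theorem 1 contains the Euclidean ball with center $f$ and radius $1/(D\rho^{q-1})$. For any fixed $q\ge2$ and $D\ge2$, the statement becomes false if the radius is multiplied by a constant larger than $1$.*

*Proof.* Each $a\in\mathcal A$ is orthogonal to $q-1$ linearly independent vectors among $r^1,\dots,r^m$. The vector of signed maximal minors of these $q-1$ vectors is a nonzero integral multiple of $a$, and its norm is at most $\rho^{q-1}$ by Hadamard's inequality. Moreover $\lfloor a^\top f\rfloor+1-a^\top f\ge1/D$. Hence $\gamma(r)\le D\rho^{q-1}\|r\|_2$.

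For the second statement, let $e^1,\dots,e^q$ be the unit vectors and $N$ a positive integer. Take $f=e^1/D$, $r^j=Ne^j-e^{j+1}$ for $j<q$, $r^q=e^1$, and $\rho=\sqrt{N^2+1}$. Then $a=-(1,N,\dots,N^{q-1})$ belongs to $\mathcal A$ and $a^\top f=-1/D$. Every ball around $f$ of radius larger than $1/(DN^{q-1})$ contains a point $u$ with $a^\top u>0=\lfloor a^\top f\rfloor+1$. By Theorem 4(i), some facet is not generated by any $\psi$ with $u\in B_\psi$. Finally, $\rho/N\to1$ as $N\to\infty$. $\square$

Suppose now that the tableau also has integer nonbasic variables, with columns $p^1,\dots,p^n\in\mathbb Q^q$. The model becomes

$$f+Rs+\sum_{i=1}^np^iy_i\in\mathbb Z^q,\qquad s\in\mathbb R^k_+,\qquad y\in\mathbb Z^n_+. \tag{3}$$

A pair of functions $\psi,\pi:\mathbb R^q\to\mathbb R$ is *valid* if $\sum_r\psi(r)s_r+\sum_p\pi(p)y_p\ge1$ for all finitely supported $s,y\ge0$ with $y$ integral and $f+\sum_rrs_r+\sum_ppy_p\in\mathbb Z^q$. It is *minimal* if no other valid pair lies below it. Every valid pair lies above a minimal one, and in a minimal pair $\pi$ is subadditive and $\pi\le\psi$ [4, Remark 2.1, Proposition 2.2 and Theorem 2.4].

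Let $\Lambda$ be the lattice generated by $\mathbb Z^q$ and $p^1,\dots,p^n$. With $\mathcal A$ as before, put

$$g(a)=\min\{a^\top(w-f)\mid w\in\Lambda,\ a^\top w>a^\top f\},\qquad\gamma_\Lambda(r)=\max_{a\in\mathcal A}\frac{a^\top r}{g(a)}.$$

The next theorem gives an explicit Lipschitz bound for the result of [4] quoted above, and it allows continuous variables. The functions $\psi_0,\pi_0$ in its proof follow the fill-in construction of Johnson [14] and the construction in [4, Theorem 2.14]. The new point is that $\gamma_\Lambda$ is large enough to make them valid.

**Theorem 6** *Let $\alpha^\top s+\beta^\top y\ge1$, with $\alpha,\beta\ge0$, be valid for (3). There is a minimal valid pair $(\psi,\pi)$ with*

$$\psi(r^j)\le\alpha_j\quad(j=1,\dots,k),\qquad\pi(p^i)\le\beta_i\quad(i=1,\dots,n), \tag{4}$$

*such that $\psi\le\gamma_\Lambda$ and $\pi(p)-\pi(p')\le\gamma_\Lambda(p-p')$ for all $p,p'\in\mathbb R^q$.*

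*Suppose further that $r^1,\dots,r^k$ span $\mathbb R^q$ and that $a^\top f\notin a^\top\Lambda$ for all $a\in\mathcal A$. Then for each $r\ne0$ there is a valid inequality of the above form for which every valid pair satisfying (4) has $\psi(r)\ge\gamma_\Lambda(r)$.*

*Proof.* Define

$$\psi_0(r)=\inf\{\alpha^\top s+\gamma_\Lambda(r-Rs)\mid s\ge0\},$$

$$\pi_0(p)=\inf\Big\{\beta^\top y+\psi_0\Big(p+z-\sum_ip^iy_i\Big)\ \Big|\ y\in\mathbb Z^n_+,\ z\in\mathbb Z^q\Big\}.$$

These functions satisfy (4) and $0\le\pi_0\le\psi_0\le\gamma_\Lambda$. Also $\psi_0$ is sublinear, while $\pi_0$ is subadditive and $\mathbb Z^q$-periodic. So for $s,y$ as in the definition of a valid pair,

$$\sum_r\psi_0(r)s_r+\sum_p\pi_0(p)y_p\ \ge\ \pi_0\Big(\sum_rrs_r+\sum_ppy_p\Big)=\pi_0(-f).$$

We claim that $\pi_0(-f)\ge1$. Fix $y\in\mathbb Z^n_+$ and $z\in\mathbb Z^q$, and put $v=z-\sum_ip^iy_i-f$ and $\theta=1-\beta^\top y$. We must show that $\psi_0(v)\ge\theta$, and we may assume $0<\theta\le1$. If $s\ge0$ and $Rs=v$, then $(s,y)$ solves (3), so $(\alpha/\theta)^\top s\ge1$. Let $c$ be given by Lemma 3 for $v$ and $\alpha/\theta$. Since $v\in\Lambda-f$, we have $a^\top v\ge g(a)$ whenever $a^\top v>0$. Hence $c^\top r\le\gamma_\Lambda(r)$ for all $r$. For every $s\ge0$ it follows that

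$$\alpha^\top s+\gamma_\Lambda(v-Rs)\ \ge\ \theta c^\top Rs+\theta c^\top(v-Rs)=\theta,$$

which proves the claim. Thus $(\psi_0,\pi_0)$ is valid. Any minimal valid pair $(\psi,\pi)$ below it is as required, because $\pi(p)-\pi(p')\le\pi(p-p')\le\gamma_\Lambda(p-p')$.

For the second statement, let $a$ attain the maximum in $\gamma_\Lambda(r)>0$, and put $\varepsilon=\min\{g(a),g(-a)\}$. Every solution of (3) has $f+Rs\in\Lambda$, so $|a^\top Rs|\ge\varepsilon$. Hence $\alpha_j=|a^\top r^j|/\varepsilon$ and $\beta=0$ define a valid inequality.

Let $\lambda=1/\gamma_\Lambda(r)$ and $J=\{j\mid a^\top r^j=0\}$. Then $a^\top(f+\lambda r)=a^\top f+g(a)=a^\top w$ for some $w\in\Lambda$. As in (2), we may choose $w=f+\lambda r+\sum_{j\in J}t_jr^j$ with all $t_j\ge0$. The group $\Lambda/\mathbb Z^q$ is finite and generated by the $p^i$, so $w+\sum_ip^iy_i\in\mathbb Z^q$ for some $y\in\mathbb Z^n_+$. A valid pair satisfying (4) therefore has

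$$1\le\lambda\psi(r)+\sum_{j\in J}t_j\psi(r^j)+\sum_iy_i\pi(p^i)\le\lambda\psi(r).\qquad\square$$

Finally, Lemma 2 applies even if no constraint of the original problem is dropped. Let $Q=\{(x,w)\mid Ax+Gw\le b\}$, where $A,G,b$ are integral and $x\in\mathbb R^q$ is the vector of integer variables. Let $\tau$ be an affine function such that $\tau(x,w)\le0$ for all $(x,w)\in Q$ with $x\in\mathbb Z^q$. Such an inequality is certified by any lattice-free set whose interior contains the $x$-part of every point of $Q$ with $\tau>0$. The existence of such sets for rational inequalities is known; see Jörg [15] and Dash et al. [11]. We show how large they can be made.

Call a hyperplane of $\mathbb R^q$ a *wall* if it is the projection of $\{(x,w)\mid A_Ix+G_Iw=b_I\}$ for some set $I$ of rows. For $f\in\mathbb R^q$, let $P(f)$ be the set of points $x$ that satisfy $a^\top x\le\lfloor\delta\rfloor+1$ whenever $a\in\mathbb Z^q$ is primitive, the equation $a^\top x=\delta$ defines a wall, and $a^\top f\le\delta$. Let $\Delta$ be the largest absolute value of the determinant of a square submatrix of $(A\ \ G)$ with exactly one column taken from $A$.

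Part (ii) below is an exact penalty estimate. It is related to those of Feizollahi, Ahmed and Sun [12] and Gu, Ahmed and Dey [13], who penalize the violation of linear equations.

**Theorem 7** *Assume that $t=\max\{\tau(x,w)\mid(x,w)\in Q\}$ is finite and positive. There is a maximal lattice-free polyhedron $B\subseteq\mathbb R^q$ such that*

*(i) $P(f)\subseteq B$ for every $(f,w)\in Q$ with $\tau(f,w)=t$;*

*(ii) for every $(x,w)\in Q$ with $\tau(x,w)>0$, the set $B$ contains the $\ell_1$-ball with center $x$ and radius $\tau(x,w)/(t\Delta)$.*

*Proof.* Let $\sigma(x,w)=b-Ax-Gw$. By linear programming duality there is $\alpha\ge0$ with

$$\alpha^\top\sigma(x,w)=1-\tau(x,w)/t\qquad\text{for all }(x,w).$$

Let $L=\ker G^\top$ and fix $z\in\mathbb Z^q$. Each nonnegative vector in $b-Az+L^\perp$ equals $\sigma(z,w)$ for some $(z,w)\in Q$. So Lemma 2 applies with $d=b-Az$. With the vectors $u^i$ and multipliers $\lambda_i$ that it provides, define

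$$h_i(x)=(u^i)^\top(b-Ax),\qquad\varphi_z=\sum_i\lambda_ih_i .$$

Then $h_i(z)=\varphi_z(z)=1$. Since $h_i(x)=(u^i)^\top\sigma(x,w)$ for every $w$, we also have

$$\lambda_ih_i(x)\le1-\tau(x,w)/t\quad\text{and}\quad\varphi_z(x)\le1-\tau(x,w)/t\qquad\text{for all }(x,w)\in Q. \tag{5}$$

Let $(f,w)\in Q$ satisfy $\tau(f,w)=t$. By (5), $h_i(f)\le0$ and $\varphi_z(f)\le0$, so these functions are not constant. Let $I$ be the support of $u^i$. As $u^i$ is elementary, the left kernel of $G_I$ is spanned by $u^i_I$. Hence $A_Ix+G_Iw=b_I$ is solvable in $w$ exactly when $h_i(x)=0$, and this equation defines a wall.

Moreover, $G_I$ has rank $|I|-1$. Choose $|I|-1$ linearly independent columns of $G_I$, and let $\hat u$ be the vector of their signed maximal minors, extended by zeros outside $I$ (a unit vector if $|I|=1$). Then $u^i=\hat u/\hat u^\top(b-Az)$, where the denominator is a nonzero integer. By Laplace expansion, each entry of $A^\top\hat u$ is, up to sign, one of the determinants in the definition of $\Delta$. So the gradient of $h_i$ is rational, nonzero, and has $\ell_\infty$-norm at most $\Delta$.

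We can thus write $h_i(x)=(a^\top x-\delta)/(a^\top z-\delta)$, where $a$ is primitive, $a^\top x=\delta$ is a wall, and $a^\top f\le\delta<a^\top z$. On $P(f)$ we have $a^\top x\le\lfloor\delta\rfloor+1\le a^\top z$, that is, $h_i\le1$. Hence $\varphi_z\le1$ on $P(f)$. By (5) and the bound on the gradients, $\varphi_z\le1$ also holds on each ball in (ii).

The convex set $\{x\mid\varphi_z(x)\le1\text{ for all }z\in\mathbb Z^q\}$ therefore contains all the sets in (i) and (ii), and in particular it is full-dimensional. It is lattice-free, because each $\varphi_z$ is nonconstant and $\varphi_z(z)=1$. Every full-dimensional lattice-free closed convex set lies in a maximal one, which is a polyhedron (see [3] and [2, Proposition 6 and Theorem 7]). This gives $B$. $\square$

The radius in (ii) cannot be increased in general. For an integer $\Delta\ge2$, take $Q=\{x\in\mathbb R\mid\Delta x\ge1\}$ and $\tau(x)=1-x$. The maximum of $\tau$ is attained at $1/\Delta$, which is at distance $1/\Delta$ from the integer $0$.
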